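# Limits of Measurement Noise Adaption in Extended Kalman Filter-based Training of Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Adapting the measurement noise covariance (R) has been proposed as a way to guarantee convergence of extended Kalman filter-based training for any network. This paper determines how far such a guarantee can go in the worst case over pattern sequences. The network has $d\ge2$ weights and a bounded Jacobian. Its output error lies in a sector $[\rho,L]$ around the linearized error, with $L>2$. Convergence means a uniformly bounded number of errors above a given tolerance. Without process noise, a convergent R adaption law exists if and only if $\rho\ge(d-1)/(2d)$, which is below the value $1/2$ required by the usual Lyapunov argument. Under this threshold, every law fails on one monotone neuron with noise-free data. Between the threshold and $1/2$, an initial weight error $D$ must grow to $D^{1+\gamma+o(1)}$ in the worst case, and the exponent $\gamma$ is found exactly. With a prescribed isotropic process noise (Q) that is bounded and not summable, the threshold is $1/2$.**

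***Index Terms*— Adaptive training algorithm, extended Kalman filter, gain margin, lower bound, training divergence.**

## I. Introduction

The extended Kalman filter (EKF) trains a neural network by treating its weights as a state to be estimated [1], [2]. The noise covariances R and Q are then tuning parameters, and a poor choice can make training diverge. Rubio and Yu [3] prevented divergence with a dead zone, given a bound on the linearization residue. Wang and Huang [4] proposed an R adaption law that uses only observed quantities, and stated that it makes training convergent for any network type. Their Lyapunov argument treats the case in which the residue is less than half of the output error. This raises the question of how much nonlinearity the best R adaption law can tolerate.

This paper answers that question for worst-case pattern sequences. Nonlinearity is measured by a lower bound $\rho$ and an upper bound $L$ on the ratio of the true output error to the linearized one. For $d\ge2$ weights, put

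$$\rho_d=\frac{d-1}{2d},\qquad \kappa=1-2\rho,\qquad \gamma=\frac{(d-1)\kappa}{1-(d-1)\kappa}. \tag{1}$$

Suppose that $Q=0$, that $L>2$, that the Jacobian is bounded, and that the error tolerance is fixed. For a large initial weight error $D$, Theorems 1–3 give the following classification.

| Range of $\rho$ | Convergent R law | Least worst-case peak of the weight error |
|---|---|---|
| $\rho\ge1/2$ | exists | $\Theta(D)$ |
| $\rho_d\le\rho<1/2$ | exists | $D^{1+\gamma+o(1)}$ |
| $\rho<\rho_d$ | does not exist | not applicable |

One law attains both upper bounds without knowing $\rho$, $L$, or $D$. The lower bounds hold even for laws that know the network and its optimal weights. They also show that the law of [4] can drive the weights to infinity, so its convergence theorem needs a hypothesis on the network.

Section II reviews earlier work and fixes the setting. Section III proves the classification, and Section IV treats process noise. Section V applies the results to specific neurons, and Section VI discusses their scope.

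## II. Preliminary

### A. Earlier Convergence Studies

The constant $1/2$ recurs in the analysis of Kalman-type estimators. It appears in Ljung's positive real condition [5] and in the gain margin of Safonov and Athans [6]. The closest work is that of Boutayeb *et al.* [7], who describe the linearization error by unknown multipliers and widen their admissible range by enlarging R. For one output, that range stops at the error ratio $1/2$. The analysis of the static EKF by de Vilmarest and Wintenberger [8] also needs a curvature ratio above $1/2$. These results give sufficient conditions, and the first row of the table is of this known type. To my knowledge, the other two rows are new.

Krener [9] describes an example, due to Krener and Duarte, in which every EKF fails. There the output map is not injective, and the innovation vanishes at a wrong state. In the examples below, the activation is strictly increasing and the innovation always has the correct sign.

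The comparison of a determinant with a trace in Theorem 1 comes from the analysis of Shor's space dilation method [10]. That method and the online Newton step [11] handle smaller ratios through a step size chosen separately from the matrix update. R adaption lacks this freedom, because one number controls both updates.

### B. Training Algorithm and Convergence Criterion

Let $w(k)\in\mathbb R^d$ be the weight vector, $w^*$ the optimal one, and $x=w-w^*$. Let $e(k)$ be the network output minus the target. Let $H(k)$ be the derivative matrix used by the filter, with one column per output. With $R(k)=r(k)I$ and $P(0)=pI$, the EKF is

$$P^+=\left(P^{-1}+\frac{HH^T}{r}\right)^{-1},\qquad x'=x-\frac{P^+He}{r},\qquad P'=P^++Q, \tag{2}$$

where a prime marks an updated value. The choice $r=\infty$ skips the measurement.

*Notation 1:* The linearized error is $g=H^Tx$. Further, $h=\operatorname{tr}(H^TPH)$ and $V=x^TP^{-1}x$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$.

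*Definition 1:* For $0<\rho\le L$, a training run is *$(\rho,L)$-admissible* if at every step

$$e^Tg\ge\rho\|g\|^2,\qquad \|e\|\le L\|g\|,\qquad \|H\|_F\le1. \tag{3}$$

No architecture is assumed, so recurrent networks, several outputs, and truncated derivatives are allowed. The residue condition $\|e-g\|\le\|e\|/2$ of [4] implies the first two inequalities with $\rho=2/3$ and $L=2$.

*Definition 2:* An *R law* is any deterministic rule that selects $r(k)\in(0,\infty]$ from the data up to and including step $k$. It may also use the network and $w^*$. For a fixed tolerance $\varepsilon>0$, a step with $\|e\|>\varepsilon$ is a *miss*. A law is *convergent* if, for each $D$, the number of misses is bounded uniformly over admissible runs with $\|x(0)\|\le D$.

Expanding $V^+=x'^T(P^+)^{-1}x'$ by (2) gives the standard identity

$$V^+=V+\frac{\|g\|^2-2e^Tg}{r}+\frac{e^TH^TP^+He}{r^2}. \tag{4}$$

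If $e=\rho g\ne0$ with $\rho<1/2$, then $V^+>V$ for every finite $r$. This is why arguments based on a decrease of $V$ stop at $1/2$. Since $P^+\preceq P$, an admissible step with $r=h/t$ satisfies

$$V^+\le V+\frac{t\|g\|^2}{h}\,(\kappa+L^2t). \tag{5}$$

### C. Test Neuron

The lower bounds use one neuron $y=\sigma(w^Tu+b)$ with noise-free target $\sigma(w^{*T}u+b)$. A pattern consists of the input $u$ and the offset $b$, which is not trained. A *pair* is a couple $(z,z^*)$ with $z\ne z^*$ and $0<\sigma'(z)\le1$. Its *ratio* is

$$\varrho=\frac{\sigma(z)-\sigma(z^*)}{\sigma'(z)(z-z^*)}.$$

*Assumption 1:* The activation has a *weak pair* of ratio $\rho\in(0,1/2)$ and a *strong pair* of ratio $L>2$.

*Notation 2:* Over these two pairs, $\varepsilon_0$ is the smaller value of $|\sigma(z)-\sigma(z^*)|$, and $\delta$ is the larger value of $|z-z^*|$.

To *present* a direction $\phi$ with a pair, where $\phi^Tx\ne0$, is to supply

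$$u=\frac{z-z^*}{\phi^Tx}\,\phi,\qquad b=z^*-w^{*T}u. \tag{6}$$

The output is then $\sigma(z)$ and the target is $\sigma(z^*)$, so $e=\varrho g$ and $|e|\ge\varepsilon_0$. Call $(\phi^Tx)^2/\|\phi\|^2$ the *reach* of the presentation. It is at most $\|x\|^2$, and $\|u\|^2\le\delta^2/\text{reach}$. A step with reach at least $\delta^2$ therefore satisfies (3).

*Remark 1:* For all $\rho\in(0,1/2)$, $L>2$, and $\varepsilon>0$, Assumption 1 can be met with $\varepsilon_0>\varepsilon$ and no offset. Take a smooth $\psi:\mathbb R\to[\rho,L]$ that attains both endpoints and equals 1 outside a compact subset of $(0,\infty)$. Put

$$\sigma(z)=C_\sigma\, z\exp\int_0^z\left(\frac1{\psi(s)}-1\right)\frac{ds}{s},$$

with $C_\sigma>0$ small enough that $0<\sigma'\le1$. The pair $(z,0)$ has ratio $\psi(z)$, and $w^*=0$ gives $b=0$ in (6). Replacing $\sigma(z)$ by $s\sigma(z/s)$ multiplies $\varepsilon_0$ by $s$.

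## III. R Adaption Without Process Noise

Throughout this section, $Q=0$ and $d\ge2$.

### A. A Convergent R Adaption Law

Fix $t_0\in(0,1/2]$ and put $t_j=t_0(j+1)^{-2/3}$. If $j$ misses have occurred before step $k$, set

$$r(k)=\begin{cases}h(k)/t_j,&\|e(k)\|>\varepsilon,\\ \infty,&\text{otherwise.}\end{cases} \tag{7}$$

**Theorem 1:** Let $\rho\ge\rho_d$ and $\Lambda=D/\varepsilon\ge1$. On every admissible run with $\|x(0)\|\le D$, law (7) has the following properties, where $C$ depends only on $d,\rho,L,t_0$.

1. There are at most $C\ln^3(2\Lambda)$ misses if $\rho>\rho_d$, and at most $C\Lambda^{6d}\ln^3(2\Lambda)$ if $\rho=\rho_d$.
2. For all $k$, $\|x(k)\|\le CD\Lambda^\gamma$ if $\rho<1/2$, and $\|x(k)\|\le CD$ if $\rho\ge1/2$.

*Proof:* Under (7), rescaling $P(0)$ does not affect the weights, so take $p=1$. Then $P\preceq I$ always. Only misses change the state. Let the subscript $j$ denote the state after $j$ misses and the data of the next miss. Define

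$$c_j=\frac{\|g_j\|^2}{h_jV_j}\in(0,1],\qquad \tau_j=\sum_{i<j}t_i,\qquad s_j=\sum_{i<j}t_ic_i\le\tau_j.$$

Note that $\sum t_i^2\le1$ and $\tau_j\ge t_0j^{1/3}$. By (5),

$$V_j\le D^2\exp(L^2+\kappa s_j). \tag{8}$$

For $\rho\ge1/2$, this proves claim 2, and claim 1 follows from the case of a smaller $\rho$. Assume from now on that $0<\kappa\le1/d$.

At a miss $\|g_j\|>\varepsilon/L$. Hence $\operatorname{tr}P^{-1}$ increases by at most

$$\frac{t_j}{h_j}=\frac{t_jc_jV_j}{\|g_j\|^2}\le L^2\exp(L^2)\,\Lambda^2\,\frac{\exp(\kappa s_{j+1})-\exp(\kappa s_j)}{\kappa}.$$

Also, $\det P^{-1}$ is multiplied by $\det(I+t_jH^TPH/h)\ge1+t_j\ge\exp(t_j-t_j^2/2)$. With $M=(d+L^2\exp(L^2)/\kappa)\Lambda^2$, it follows that

$$\operatorname{tr}P_j^{-1}\le M\exp(\kappa s_j),\qquad \det P_j^{-1}\ge\exp(\tau_j-\tfrac12). \tag{9}$$

The determinant is at most the $d$th power of the trace, so

$$\tau_j-d\kappa s_j\le Z:=\tfrac12+d\ln M. \tag{10}$$

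If $\rho>\rho_d$, then $d\kappa<1$ and $\tau_j\le Z/(1-d\kappa)$. This gives claim 1 in that case.

Next, (9) implies

$$\lambda_d(P_j^{-1})\ge M^{-(d-1)}\exp\left((1-(d-1)\kappa)s_j-\tfrac12\right).$$

The left side is at least 1, so it is at least its own $\theta$th power, where $\theta=\kappa/(1-(d-1)\kappa)\le1$. Together with (8), this gives

$$\|x_j\|^2\le V_j\lambda_1(P_j)\le W^2:=\exp(L^2+\tfrac12)\,D^2M^\gamma, \tag{11}$$

which is claim 2. Claim 1 at $\rho=\rho_d$ is proved in the Appendix. ■

### B. Pattern Construction

The construction alternates two operations. Repeating a direction with the weak pair contracts the covariance faster than the squared error, which increases $V$. Presenting an oblique direction then converts a large $V$ into a large weight error. The strong pair is needed to defeat laws that take $r$ very small during the second operation.

Put $\alpha=h/(h+r)\in[0,1)$. When $\phi$ is presented with a pair of ratio $\varrho$, (2) becomes

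$$x'=x-\varrho\alpha\,(\phi^Tx)\frac{P\phi}{\phi^TP\phi},\qquad P^+=P-\alpha\frac{P\phi\phi^TP}{\phi^TP\phi}. \tag{12}$$

A *phase* presents one direction repeatedly with one pair. Let

$$a=\prod(1-\varrho\alpha),\qquad \pi=\prod(1-\alpha)$$

be the running products over the phase. They are the factors by which $\phi^Tx$ and $P\phi$ have been multiplied. By induction, the effect of the phase is (12) with $1-a$ in place of $\varrho\alpha$ and $1-\pi$ in place of $\alpha$.

*Notation 3:* Put $S=VP$. At the start of a phase, define the unit vectors $\hat x=S^{-1/2}x$ and $\hat\phi=S^{1/2}\phi/\|S^{1/2}\phi\|$, and let $c=(\hat x^T\hat\phi)^2$.

In these terms, a phase produces

$$x'=x-(1-a)(\hat x^T\hat\phi)S^{1/2}\hat\phi,\qquad f:=\frac{V'}{V}=1-c+\frac{ca^2}{\pi}, \tag{13}$$

$$S'=fS^{1/2}\left(I-(1-\pi)\hat\phi\hat\phi^T\right)S^{1/2},\qquad f\pi S\preceq S'\preceq fS. \tag{14}$$

Each presentation has reach at least $a^2c\,\lambda_{\min}(S)$, where $a$ is the running product before that step and $S$ is taken at the start of the phase.

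**Lemma 1:** There are $\eta>0$ and $\mu_1,\mu_2\in(0,1)$, depending only on $L$, with the following property. Whenever $\|x\|^2<\mu_1\lambda_1(S)$, there is a *turning phase*, using the strong pair, in which every reach is at least $\lambda_{\min}(S)/8$. If this phase ends, then $\|x'\|^2\ge\mu_1\lambda_1(S)$, and one of the following holds:

- (i) $S'\succeq(1+\eta)S$ and $V'\ge(1+\eta)V$;
- (ii) $\mu_2S\preceq S'\preceq S/\mu_2$ and $V'\ge\mu_2V$.

*Proof:* Since $L>2$, there are $\vartheta\in(0,45^\circ]$, $\zeta\in(0,1/2]$, and $\alpha_0\in(1/L,1)$ with

$$1+\eta:=\cos^2\vartheta\,(1-\zeta)^2(L\alpha_0-1)^2>1.$$

Put

$$\pi_0=(1-\zeta)(1-\alpha_0),\qquad \mu_1=\left(\tfrac12\zeta\sin\vartheta\cos\vartheta\right)^2,\qquad \mu_2=\pi_0\min(\sin^2\vartheta,L^{-2}).$$

In dimension one $S=x^2$, so the hypothesis forces dimension at least two. Let $v$ be a unit top eigenvector of $S$ with $v^T\hat x\ge0$. Obtain $\hat\phi$ by rotating $\hat x$ toward $v$ through exactly the angle $\vartheta$, in a plane containing both. Then $c=\cos^2\vartheta$ and $v^T\hat\phi\ge\sin\vartheta$. Present $\phi=S^{-1/2}\hat\phi$ until $a\le1-\zeta$.

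Before each step $a^2c\ge1/8$, which bounds the reach. At the end, (13) gives

$$\|x'-x\|\ge\zeta\cos\vartheta\sin\vartheta\sqrt{\lambda_1(S)}=2\sqrt{\mu_1\lambda_1(S)}.$$

Thus $\|x'\|^2\ge\mu_1\lambda_1(S)$.

Just before the last step, all factors $1-L\alpha$ are positive, so $\pi\ge a>1-\zeta$. Let $\alpha$ now denote the gain of the last step.

*Case 1:* $\alpha\ge\alpha_0$. At the end $f\pi\ge ca^2\ge1+\eta$, and (14) gives (i).

*Case 2:* $\alpha<\alpha_0$. At the end $\pi\ge\pi_0$ and $|a|\le L$. Hence $f\pi\ge\pi_0\sin^2\vartheta$ and $f\le L^2/\pi_0$, and (14) gives (ii). ■

Fix $a_0\in(0,1)$ and work in dimension $m\ge1$. A *round* consists of the following steps.

1. If $\|x\|^2<\mu_1\lambda_1(S)$, run a turning phase. If (i) holds, the round ends and is called *short*.
2. Unless the round has ended, take the current $x$ as $\phi$ and present it with the weak pair until $a\le a_0$. The round is then called *full*.

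*Notation 4:* Put $\mu_3=\mu_1\mu_2$, $\mu_0=\mu_2\mu_3^2/8$, $G=a_0^{2-1/\rho}$, and $\omega=a_0^{-1/(\rho m)}$. Define

$$\Phi=\min_{1\le i\le m}\lambda_i(S)\,\omega^{i-m},\qquad \Gamma=\frac{\mu_0G}{\omega}=\mu_0\,a_0^{\,2-(m-1)/(\rho m)}. \tag{15}$$

**Lemma 2:** Under any R law, every reach in a round is at least $\mu_0a_0^2\Phi$, with $\Phi$ taken at the start of the round. A short round multiplies $\Phi$ and $V$ by at least $1+\eta$. A full round multiplies $\Phi$ by at least $\Gamma$ and $V$ by at least $\mu_0G$.

*Proof:* The claims on turning phases and short rounds follow from Lemma 1, since $\Phi\le\lambda_m(S)$ and $\Phi$ is monotone and homogeneous in $S$.

Let $\tilde S,\tilde V,\tilde x$ be the values at the start of step 2. Whether or not a turning phase took place,

$$\tilde S\succeq\mu_2S,\qquad \tilde V\ge\mu_2V,\qquad \|\tilde x\|^2\ge\mu_3\lambda_1(\tilde S).$$

For $\phi=\tilde x$, it follows that

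$$c=\frac{\|\phi\|^4}{\phi^T\tilde S\phi}\ge\mu_3,\qquad \frac{\phi^T\tilde S\phi}{\|\phi\|^2}=\frac{\|\phi\|^2}{c}\ge\mu_3\lambda_1(\tilde S).$$

So every reach in step 2 is at least $a_0^2\mu_3\mu_2\lambda_m(S)\ge\mu_0a_0^2\Phi$.

Each factor $1-\rho\alpha$ exceeds $1/2$, so at the end $a_0/2<a\le a_0$. Bernoulli's inequality $(1-\alpha)^\rho\le1-\rho\alpha$ gives

$$\pi\le a^{1/\rho} \tag{16}$$

for all gains the law may have chosen. By (13), $f\ge\mu_3G$ and $f\pi\ge\mu_3a_0^2/4$. The first of these proves the claim on $V$.

Inverting (14) gives

$$S'^{-1}=\frac1f\tilde S^{-1}+\frac{1-\pi}{f\pi}\,\frac{\phi\phi^T}{\phi^T\tilde S\phi}.$$

The last term has rank one and norm at most $4/(\mu_3^2a_0^2\lambda_1(\tilde S))$. Eigenvalue interlacing and the triangle inequality yield, respectively,

$$\lambda_i(S')\ge\mu_0G\lambda_{i+1}(S)\quad(i<m),\qquad \lambda_m(S')\ge\mu_0\min\left(G\lambda_m(S),\,a_0^2\lambda_1(S)\right).$$

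Insert $\lambda_i(S)\ge\Phi\omega^{m-i}$, and use $\omega\ge1$ and $a_0^2\omega^{m-1}=G/\omega$. The result is $\lambda_i(S')\ge\Gamma\Phi\omega^{m-i}$ for every $i$. ■

In particular, all inputs in a round have norm at most 1 if the round starts with

$$\Phi\ge\Phi_*:=\frac{\delta^2}{\mu_0a_0^2}.$$

Initially $S=\|x(0)\|^2I$, so $\Phi=\|x(0)\|^2\omega^{1-m}$.

### C. Divergence Below the Threshold

**Theorem 2:** Let Assumption 1 hold with $\rho<\rho_d$. There is a $D_0$ such that, for every R law and every $x(0)$ with $\|x(0)\|\ge D_0$, some admissible run of the test neuron has

$$\|u(k)\|\le1\quad\text{and}\quad |e(k)|\ge\varepsilon_0\qquad\text{for all }k.$$

If $r(k)$ is bounded on this run, then $\|x(k)\|\to\infty$.

*Proof:* Take $m=d$. The exponent of $a_0$ in (15) is negative, so $a_0$ can be chosen with $\Gamma\ge2$. Put $D_0^2=\omega^{d-1}\Phi_*$ and play rounds indefinitely. By Lemma 2, every round starts with $\Phi\ge\Phi_*$. Every step is a presentation, so the first claim holds, even if some phase never ends.

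Suppose that $r$ is bounded and that a phase never ends. In that phase $a$ stays in $(0,1]$ and away from zero. Hence $\sum\alpha<\infty$, and $\pi$ has a positive limit. By (6), $h$ equals its first value in the phase times $\pi/a^2$, so it is bounded below. Then $\alpha=h/(h+r)$ is bounded below, a contradiction.

Thus all rounds end and $\Phi\to\infty$. Since $\|x\|^2$ is at least the reach, $\|x(k)\|\to\infty$. ■

**Corollary 1:** For one output, the law of [4, Theorem 1] sets $r=(3h+e^2/64)/2$ whenever $e^2>192h$. In the setting of Theorem 2, with $\|x(0)\|$ large enough, this condition holds at every step, and yet $\|x(k)\|\to\infty$ and $V(k)\to\infty$.

*Proof:* By Lemma 2, $h\le p\|u\|^2\le pD_0^2/\|x(0)\|^2$ throughout the run. This is less than $\varepsilon_0^2/192$ for large $\|x(0)\|$. The error takes only two values, so $r$ is bounded and Theorem 2 applies. Finally, $V\ge\|x\|^2/p$. ■

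The step of [4] that fails here is its inequality (40). It bounds the residue by four standard deviations of the artificial noise, but the actual residue need not obey that bound.

### D. Overshoot Above the Threshold

**Theorem 3:** Let Assumption 1 hold with $\rho_d\le\rho<1/2$, and let $\varepsilon<\varepsilon_0$ and $0<\gamma'<\gamma$. For all large $D$, every R law, and every $x(0)$ of norm $D$, there is an admissible run on which either every step is a miss or

$$\sup_k\|x(k)\|\ge D^{1+\gamma'}.$$

Hence no convergent law improves the exponent $\gamma$ in Theorem 1.

*Proof:* Choose a subspace $E$ of dimension $m=d-1$ containing $x(0)$. While the presented directions lie in $E$, the vector $x$ stays in $E$, and $P$ stays block diagonal with the value $p$ on $E^\perp$. So Lemma 2 applies within $E$.

The exponent in (15) is now positive, and $\Gamma<1$. As $a_0\to0$,

$$\frac{\ln(\mu_0G)}{\ln(1/\Gamma)}\to\frac{1/\rho-2}{2-(m-1)/(\rho m)}=\frac{m\kappa}{1-m\kappa}=\gamma.$$

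Fix $a_0$ so that the left side exceeds $\gamma'$. Let $J$ be the largest integer with $\Gamma^JD^2\omega^{1-m}\ge\Phi_*$. Then

$$J=\frac{2\ln D}{\ln(1/\Gamma)}+O(1).$$

Play rounds in $E$ until $J$ full rounds are complete. Every round starts with $\Phi\ge\Phi_*$, so the run is admissible. If this stage never ends, every step is a miss.

Otherwise, consider $S$ on all of $\mathbb R^d$. Its eigenvalue on $E^\perp$ is the largest, and

$$\lambda_1(S)=pV\ge D^2(\mu_0G)^J,\qquad \lambda_d(S)\ge\Phi_*\ge8\delta^2.$$

If $\|x\|^2<\mu_1\lambda_1(S)$, run one turning phase in $\mathbb R^d$. Its inputs have norm at most 1, and if it never ends, every step is a miss. In all remaining cases the run reaches

$$\|x\|^2\ge\mu_1D^2(\mu_0G)^J,$$

which exceeds $D^{2+2\gamma'}$ for large $D$. Continue the run with zero inputs. ■

Theorems 1–3 and Remark 1 prove the table in Section I.

*Remark 2:* Multiplying $P$ by a scalar after each step affects the weights in the same way as rescaling the later values of $r$. A fading-memory filter therefore cannot improve the table, even with an adaptive forgetting factor.

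## IV. Effect of Process Noise

### A. Prescribed Q

The constant and decreasing Q schedules tested in [4] are isotropic, bounded, and not summable. For such schedules, the middle row of the table disappears.

**Theorem 4:** Let $d\ge2$ and $Q(k)=q(k)I$, where the sequence is prescribed, $0\le q(k)\le\bar q$, and $\sum q(k)=\infty$.

1. Let $\rho>1/2$ and $t=(2\rho-1)/(2L^2)$. The law $r=h/t$, with $r=\infty$ when $h=0$, gives $\sum_k\|e(k)\|^2\le\|x(0)\|^2/t^2$ on admissible runs. It is therefore convergent.
2. Let Assumption 1 hold and $\varepsilon<\varepsilon_0$. There is a $D_0$ such that, for every R law, every $N$, and every $x(0)$ with $\|x(0)\|\ge D_0$, some admissible run has at least $N$ misses. Thus no R law is convergent.

*Proof:* For claim 1, put $T=p+\sum_{i<k}q(i)$. Then $P^+\preceq P\preceq TI$ and $h\le T$. Inequality (5) gives $V^+\le V-t^2\|e\|^2/T$. Comparing eigenvalues gives $(T+q)(P^++qI)^{-1}\preceq T(P^+)^{-1}$. So $TV$ starts at $\|x(0)\|^2$ and falls by at least $t^2\|e\|^2$ at each step.

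For claim 2, only the weak pair is used. Since $\rho<1/2$, one can choose $a_0\in(0,1)$ so that $\chi=a_0^{1/(2\rho)}$ satisfies $\rho a_0/\chi\ge240\sqrt d$. Put $D_0=6\sqrt d\,\delta/a_0$.

The following cycle starts from $\|x\|=X\ge D_0$. It is abandoned as soon as the run has $N$ misses, so each phase adds at most $N\bar qI$ to $P$. Equation (12) still describes each measurement update, and (16) still holds.

*Step 1:* Supply $u=0$ until all eigenvalues of $P$ lie in $[T,2T]$ for some $T$ with $T\chi^2\ge N\bar q$. Choose orthonormal eigenvectors $v_1,v_2$ of $P$ with $v_1^Tx\ge X/\sqrt d$ and $v_2^Tx\ge0$.

*Step 2:* Present $v_1$ until $a\le a_0$. Both vectors remain eigenvectors, and $v_2^Tx$ is unchanged. At the end $v_1^Tx\ge a_0X/(2\sqrt d)$. By (16), the eigenvalue on $v_1$ is at most $2T\pi+N\bar q\le3T\chi^2$. The eigenvalue on $v_2$ lies in $[T,3T]$. Call this covariance $\tilde P$.

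*Step 3:* Present $\phi=v_1+\chi v_2$ until $\pi\le1/2$. Before each step, $a\ge\pi>1/2$ and $P\phi=\pi\tilde P\phi+\nu\phi$ with $0\le\nu\le N\bar q$. Therefore

$$\frac{v_2^TP\phi}{\phi^TP\phi}\ge\frac{\pi T\chi}{6\pi T\chi^2+2T\chi^2}\ge\frac1{10\chi}.$$

By (12), $v_2^Tx$ falls by at least $1/(10\chi)$ times the fall in $\phi^Tx$. At the end $\sum\alpha\ge1/2$, so $1-a\ge1-\exp(-\rho/2)\ge\rho/4$. The total fall in $v_2^Tx$ is thus at least

$$\frac{\rho a_0X}{80\sqrt d\,\chi}\ge3X,$$

and the cycle ends with $\|x\|\ge2X$.

In both phases $|\phi^Tx|/\|\phi\|\ge a_0X/(6\sqrt d)\ge\delta$, so the run is admissible. Every cycle contains a miss, and repeating it produces $N$ misses. ■

### B. Q Adaption Law

The thresholds are limits of R adaption and not of the filter. A nondiagonal Q can supply the separate step size of Shor's method [10].

**Corollary 2:** For one output and any known $\rho\in(0,1/2)$, joint adaption of $r$ and a positive semidefinite $Q$ of rank at most one gives $O(\ln^3(2D/\varepsilon))$ misses and $\sup_k\|x(k)\|=O(D)$. This holds on admissible runs with $\|x(0)\|\le D$, for $D\ge\varepsilon/(2\rho)$.

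*Proof:* Take $t_0=\rho$. At a miss, choose $r$ so that $2\rho\alpha=t_j/(1+t_j)$, and put $Q=(1-2\rho)\alpha PHH^TP/h$. Otherwise put $r=\infty$ and $Q=0$. The resulting recursion is that of Theorem 1 for the errors $e/(2\rho)$ and the tolerance $\varepsilon/(2\rho)$. These errors are $(1/2,L/(2\rho))$-admissible. ■

## V. Case Study in Single-Neuron Training

### A. Hyperbolic Tangent Neuron

Take $y=\tanh(w^Tu-4)$ with a fixed bias, $w^*=0$, and $Q=0$. The pair $(0,-4)$ has ratio $(\tanh4)/4<1/4\le\rho_d$. The pair $(4,-4)$ has ratio $(\sinh8)/8>2$. Both give the constant offset $-4$ in (6).

Theorem 2 therefore applies for every $d\ge2$. From a large enough initial error, each R law has an input sequence in the unit ball on which the output error exceeds $0.999$ at every step. The law of [4] also sends the weights to infinity.

### B. Leaky Rectifier Neuron

Take $\sigma(z)=\max(z,\rho z)$ with $0<\rho<1/2$ and the convention $\sigma'(0)=1$, and allow arbitrary offsets. Every run with $\|u\|\le1$ is $(\rho,1/\rho)$-admissible. For $s>0$, the pair $(0,-s)$ has ratio $\rho$. The pair $(-s',s)$ has ratio above 2 when $s'/s>0$ is small. Both errors exceed $\varepsilon$ for large $s$.

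With $Q=0$, this neuron thus has a convergent R law exactly when its leak is at least $(d-1)/(2d)$. For example, a leak of $0.3$ can be handled with two weights and cannot be handled with three.

## VI. Discussion and Conclusion

For sector-bounded errors with $L>2$ and no process noise, R adaption can secure convergence exactly when $\rho\ge1/2-1/(2d)$. The improvement over $1/2$ is possible because the Lyapunov function may grow, provided that the covariance volume shrinks fast enough. Its price is a polynomial overshoot of the weights, whose exponent $\gamma$ rises from 0 to $d-1$ as $\rho$ falls to the threshold. A bounded, nonsummable isotropic Q schedule removes this improvement. For one output and known $\rho$, a rank-one Q law removes the threshold itself. In this sense Q adaption, which [4] uses for speed, can provide stability where R adaption cannot.

The lower bounds use pattern sequences tailored to the law and a neuron whose offset is absent or untrained. Theorem 4 also uses long stretches of zero input. No divergence is claimed for random data or for a fixed training set repeated in epochs. The miss counts in Theorem 1 have not been optimized. The threshold for $L\le2$ with $Q=0$, and the endpoint $\rho=1/2$ in Theorem 4, are not determined here.

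## Appendix

This appendix proves claim 1 of Theorem 1 when $d\kappa=1$. In this case (10) reads

$$\sum_{i<j}t_i(1-c_i)=\tau_j-s_j\le Z. \tag{A1}$$

Consider one miss and drop its index. Put $F=P^{1/2}$, $A=FH/\sqrt h$, $\hat x=F^{-1}x/\sqrt V$, and $\tilde e=e/\sqrt h$. Then $\|A\|_F=\|\hat x\|=1$ and $\|\tilde e\|\le L\sqrt V$. By (11), $\|F\|\sqrt V\le W$. The update is

$$x'=x-tF(I+tAA^T)^{-1}A\tilde e.$$

Since $A^T\hat x=g/\sqrt{hV}$, we have

$$F\hat x\hat x^TA\tilde e=\beta x,\qquad \beta=\frac{g^Te}{hV}\in[\rho c,L],\qquad \|(I-\hat x\hat x^T)A\|_F^2=1-c.$$

Also $\|(I+tAA^T)^{-1}-I\|\le t$. Hence

$$\|x'\|\le|1-t\beta|\,\|x\|+tLW\left(\sqrt{1-c}+t\right).$$

Use $|1-t\beta|\le1-t\beta+t^2L^2$ and $\varepsilon/L\le\|x\|\le W$. Summing over the misses, and applying the Cauchy–Schwarz inequality with (A1), gives

$$\frac{\rho\varepsilon}{L}\,s_j\le D+(L^2+L)W+LW\sqrt{\tau_jZ}. \tag{A2}$$

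Here $\gamma=d-1$, so $W/\varepsilon=O(\Lambda^d)$. By (A1) and (A2),

$$\tau_j\le Z+O(\Lambda^d)\left(1+\sqrt{\tau_jZ}\right),$$

and therefore $\tau_j=O(\Lambda^{2d}Z)$. The claim follows from $\tau_j\ge t_0j^{1/3}$ and $Z=O(\ln(2\Lambda))$. ■

## References

[1] S. Singhal and L. Wu, "Training feed-forward networks with the extended Kalman algorithm," in *Proc. Int. Conf. Acoust., Speech, Signal Process.*, 1989, pp. 1187–1190.

[2] G. V. Puskorius and L. A. Feldkamp, "Neurocontrol of nonlinear dynamical systems with Kalman filter trained recurrent networks," *IEEE Trans. Neural Netw.*, vol. 5, no. 2, pp. 279–297, 1994.

[3] J. de J. Rubio and W. Yu, "Nonlinear system identification with recurrent neural networks and dead-zone Kalman filter algorithm," *Neurocomputing*, vol. 70, pp. 2460–2466, 2007.

[4] X. Wang and Y. Huang, "Convergence study in extended Kalman filter-based training of recurrent neural networks," *IEEE Trans. Neural Netw.*, vol. 22, no. 4, pp. 588–600, 2011.

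[5] L. Ljung, "On positive real transfer functions and the convergence of some recursive schemes," *IEEE Trans. Autom. Control*, vol. 22, no. 4, pp. 539–551, 1977.

[6] M. G. Safonov and M. Athans, "Robustness and computational aspects of nonlinear stochastic estimators and regulators," *IEEE Trans. Autom. Control*, vol. 23, no. 4, pp. 717–725, 1978.

[7] M. Boutayeb, H. Rafaralahy, and M. Darouach, "Convergence analysis of the extended Kalman filter used as an observer for nonlinear deterministic discrete-time systems," *IEEE Trans. Autom. Control*, vol. 42, no. 4, pp. 581–586, 1997.

[8] J. de Vilmarest and O. Wintenberger, "Stochastic online optimization using Kalman recursion," *J. Mach. Learn. Res.*, vol. 22, 2021, arXiv:2002.03636.

[9] A. J. Krener, "The convergence of the extended Kalman filter," 2002, arXiv:math/0212255.

[10] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*. Berlin, Germany: Springer-Verlag, 1985.

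[11] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, pp. 169–192, 2007.
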